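# Many-copy conversion of noisy, non-signalling causal influence is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource theory of knowledge of causal influence, a resource is a probability distribution over functions, and single-copy convertibility is decided by a linear program. We ask what can be produced, to arbitrary accuracy, from unlimited independent copies used in parallel. A resource that signals produces everything. For a nonfree resource that does not signal, we prove that the question is undecidable whenever the resource has rational probabilities and is *noisy*: any two of its potential outcomes have maximal correlation below one and coincide with positive probability. Every resource of full support is noisy, whatever its finite cardinalities. The source is held fixed, and the target has four inputs and an arbitrary finite output set. For rational bit-to-bit sources this gives a complete classification: the problem is decidable exactly for the free resources, the signalling resources and the one-time pad. When the source is the uniform distribution over bit-to-bit functions, we prove more. Exact convertibility, approximate convertibility and positivity of the asymptotic rate are then all undecidable for targets with three inputs and one fixed output set.

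## 1 Introduction

A stochastic map says how an effect is distributed for each value of its cause. A probability distribution over functions also says how the effect would have differed had the cause been different. Ansanelli *et al.* [1] took these distributions as the resources of a theory, $\mathbf{RTKnowCaus}$, whose free operations create no causal influence from sender to receiver. They reduced single-copy convertibility to a linear program and found a complete set of monotones for binary variables. They proposed arbitrary cardinalities, finite and infinite, as the next step.

What distinguishes this theory from Shannon theory is that a resource can carry influence without carrying a signal. To quantify such influence as Shannon quantified communication, one would like to know the rates at which resources can be exchanged. A more basic question comes first: given an unlimited supply of one resource, which others can be made at all?

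In this work we show that no algorithm answers this question, and that the obstruction is typical of influence without signalling.

- **Arbitrary cardinalities (Theorem 3).** Fix any nonfree, non-signalling, noisy resource with rational probabilities. It is undecidable whether a given rational resource with four inputs can be approximated arbitrarily well from parallel copies of it. Thus a rational resource of full support, with at least two inputs and two outputs, either generates everything or generates an undecidable set.
- **The bit-to-bit scenario (Corollary 4).** We determine exactly which rational points of the tetrahedron of Ref. [1] have a decidable many-copy problem.
- **Exact conversions and rates (Theorem 7).** For the centre of that tetrahedron, undecidability holds for targets of fixed cardinalities, and extends to exact conversion and to positivity of the rate.

The main proof finds, in every noisy source, statistics that force any simulation to contain arbitrarily long ladders of hidden events. A tiling problem is placed on these ladders. The tiling is encrypted, so that the target can be written down without knowing it.

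### 1.1 Motivation: channels whose key has been lost

Write $\mathtt I,\mathtt F,\mathtt R_0,\mathtt R_1$ for the identity, the flip and the two resets on a bit, and $[f]$ for the point distribution on $f$. Suppose that Alice is connected to Bob by one of

$$O=\tfrac12[\mathtt I]+\tfrac12[\mathtt F],\qquad U=\tfrac14\big([\mathtt I]+[\mathtt F]+[\mathtt R_0]+[\mathtt R_1]\big).$$

The first is a one-time pad whose key neither of them holds. Under the second, the outputs for the two inputs are independent fair bits. In both cases Bob sees a fair coin, so Shannon theory regards the channels as equally worthless.

They are nevertheless inequivalent. Bob turns $O$ into $U$ by replacing his output with a fresh coin half of the time. In the other direction, take any protocol that makes a bit-to-bit function out of copies of $U$. Condition on the shared randomness and on the copies that Alice treats alike for both of her inputs. Bob's two potential outputs are then independent and identically distributed, so they differ with probability at most $1/2$. No number of copies comes close to $O$.

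The constraint arises because Bob cannot tell which input Alice chose, and must process his data in the same way for all of them. We will see that with a few more inputs, constraints of this kind can express arbitrary computations.

## 2 Preliminaries

### 2.1 Resources and free operations

A *resource* of type $X\to Y$ is a probability distribution $P$ over functions between the finite sets $X$ and $Y$. If $F$ is drawn from $P$, then $P$ is the joint law of the potential outcomes $(F(x))_{x\in X}$. We call $F(x)$ the output in *world* $x$. A resource is *rational* if all its probabilities are.

A free operation [1] is a mixture of maps $f\mapsto f_{\rm post}\circ f\circ f_{\rm pre}$, where the mixing variable is randomness shared by Alice and Bob. We write $P\to Q$ if some free operation takes $P$ to $Q$. The *free* resources are those supported on constant functions.

A resource is *non-signalling* if the law of $F(x)$ does not depend on $x$. It is *noisy* if the following hold for all $x\ne x'$.

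- **(N1)** The maximal correlation of $F(x)$ and $F(x')$ is less than one. Equivalently [2], a function of $F(x)$ that almost surely equals a function of $F(x')$ is almost surely constant.
- **(N2)** $\Pr[F(x)=F(x')]>0$.

Every resource of full support with $|X|,|Y|\ge2$ is nonfree and noisy.

### 2.2 Conversions from many copies

Let $P^{\otimes n}$ be the law of $F_1\times\dots\times F_n$, where the $F_t$ are drawn independently from $P$. The copies are used in parallel, with no feedback from Bob to Alice.

We write $P\rightsquigarrow Q$ if $Q$ is a limit, in total variation, of resources obtainable from finitely many copies of $P$. This relation is transitive, because total variation is subadditive over products and does not increase under free operations. If $P$ is non-signalling and $P\rightsquigarrow Q$, then $Q$ is non-signalling. The *many-copy problem* of $P$ is to decide, given a rational $Q$, whether $P\rightsquigarrow Q$.

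The *rate* $R(P\to Q)$ is the supremum of all $r$ such that $P^{\otimes n}$ can be converted to $Q^{\otimes\lfloor rn\rfloor}$ with total variation error tending to zero. Repeating a protocol, and discarding all but one of the copies produced, give respectively

$$P^{\otimes n}\to Q\ \text{ for some }n\quad\Longrightarrow\quad R(P\to Q)>0\quad\Longrightarrow\quad P\rightsquigarrow Q.\tag{1}$$

## 3 Resources with a solvable many-copy problem

We begin with the cases that have a simple answer.

**Proposition 1.** *Let $P$ have type $X\to Y$ and let $Q$ have type $X'\to Y'$.*

*(a) If $P$ signals, then $P\rightsquigarrow Q$.*

*(b) If $P$ is free, then $P\rightsquigarrow Q$ if and only if $Q$ is free.*

*(c) Suppose that $P$ is the law of $\sigma\circ f$, with $f$ fixed and $\sigma$ uniform in a group of permutations of $Y$. Then $P\rightsquigarrow Q$ if and only if $P^{\otimes N}\to Q$ for $N=|X|^{|X'|}$. This is decided by a linear program.*

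*Proof.* (a) By repetition, Alice can transmit her input with error at most $\varepsilon$ in each world. The transmission then succeeds in all worlds at once with probability at least $1-|X'|\varepsilon$. Bob applies a function drawn from $Q$ to the result.

(b) Products and processings of constant functions are constant, and Bob can prepare any free resource himself.

(c) Each copy is fed by one of the $N$ maps $X'\to X$. All copies fed by the same map can be simulated from one of them, by applying independent uniform group elements to its output. The resources of type $X'\to Y'$ obtainable from $P^{\otimes N}$ form a polytope [1], which is closed. ∎

Next, $U$ is the weakest nonfree resource when copies are unlimited.

**Proposition 2.** *If $P$ is nonfree and $Q$ is uniform over all functions $X'\to Y'$, then $P\rightsquigarrow Q$. In particular, $P\rightsquigarrow U$.*

*Proof.* Choose $x,x'$ with $\Pr[F(x)\ne F(x')]>0$, and reserve a block of $n$ copies for each element of $X'$. Alice feeds $x'$ to the block of her input and $x$ to all other blocks. With probability tending to one, Bob's strings in different worlds are all different. He applies a uniformly random function to his string. ∎

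## 4 Noisy resources of arbitrary cardinalities

**Theorem 3.** *Let $P$ be a rational resource that is nonfree, non-signalling and noisy. No algorithm decides, given a finite set $Y'$ and a rational resource $Q$ of type $\{0,1,2,3\}\to Y'$, whether $P\rightsquigarrow Q$.*

In the parametrization of Ref. [1], a bit-to-bit resource puts total weight $\beta$ on $\mathtt I$ and $\mathtt F$, with bias $\alpha$ between them.

**Corollary 4.** *The many-copy problem of a rational bit-to-bit resource is undecidable if and only if $0<\beta<1$ and $\alpha=0$.*

*Proof.* These resources are nonfree and non-signalling. They are noisy because $(F(0),F(1))$ takes the values $01$, $10$ and at least one of $00$, $11$. Every other bit-to-bit resource is free, signals, or equals $O$, so Proposition 1 applies. ∎

Neither part of noisiness can be omitted from Theorem 3. The uniformly random injection $\{0,1\}\to\{0,1,2\}$ satisfies (N1) and falls under Proposition 1(c). The resource that acts as $O$ with probability $1/2$, and otherwise outputs an erasure symbol, satisfies (N2) and is equivalent to $O$ under $\rightsquigarrow$.

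The rest of this section proves Theorem 3. We reduce from the problem of whether a finite set of Wang tiles can tile the plane, which is undecidable [3].

### 4.1 Comparing two worlds

Let $\mu$ be the common law of the $F(x)$, and discard outputs of probability zero. Let $\chi$ be the column vector of an orthonormal basis of the mean-zero functions in $L^2(\mu)$. For each pair $\tau=(x,x')$ of distinct inputs, put

$$T_\tau=\mathbb E\big[\chi(F(x))\,\chi(F(x'))^{\mathsf T}\big].$$

By (N1), these matrices have norm at most some $\kappa<1$.

A *pair strategy* consists of a list $\tau_1,\dots,\tau_n$ of such pairs and a function $h$ on $Y^n$. Let $z$ and $z'$ be the output strings when copy $t$ is fed the first and the second entry of $\tau_t$, respectively. We use three conventions.

- The *law* of $h$ is the law of $(h(z),h(z'))$.
- Functions on the same list are *independent* if these pairs of values are independent.
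- The *distance* between $h$ and $\tilde h$ is $\Pr[h(z)\ne\tilde h(z)]$.

A vector-valued $h$ has an orthogonal expansion $h=\sum_{S\subseteq\{1,\dots,n\}}h_S$, where $h_S=W_S\bigotimes_{t\in S}\chi(z_t)$ for a matrix $W_S$. With $T_S=\bigotimes_{t\in S}T_{\tau_t}$,

$$\mathbb E[h(z)h(z)^{\mathsf T}]=\sum_SW_SW_S^{\mathsf T},\qquad \mathbb E[h(z)h(z')^{\mathsf T}]=\sum_SW_ST_SW_S^{\mathsf T}.\tag{2}$$

For real-valued $h$, it follows that

$$\mathbb E\,(h(z)-h(z'))^2\ge2(1-\kappa)\operatorname{Var}h.\tag{3}$$

Call $P$ *positive* if every $T_\tau$ is symmetric and positive semidefinite. In that case Eq. (2) also gives

$$\mathbb E[h(z)h(z')]\ge(\mathbb Eh)^2.\tag{4}$$

For a positive source, then, a vanishing correlation certifies a vanishing mean. For all other sources we use a different certificate: certain statistics force Bob to read single copies.

**Lemma 5.** *Suppose that $P$ is not positive. There are a finite set $G$, a law $\omega$ on $G\times G$, and a nonempty finite collection of pairs $(\tau,g)$, with $g:Y\to G$ nonconstant and of law $\omega$, that have the following properties. Call $g(z_t)$ a* token *if $(\tau_t,g)$ is in the collection.*

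*(i) If a sequence of randomly chosen $G$-valued pair strategies has average law tending to $\omega$, then their expected distance to the nearest token tends to zero.*

*(ii) If a sequence of randomly chosen pairs of tokens has average law tending to $\omega\otimes\omega$, then the two tokens are independent with probability tending to one.*

*(iii) Pairwise independent tokens are mutually independent.*

In (i), the distance is taken to be one if the list admits no token. The proof is given in Appendix A.

### 4.2 Hiding a tiling

The target must specify all of its probabilities, so these cannot be allowed to depend on an unknown tiling. Given an alphabet $\Sigma$ and relations $H,V\subseteq\Sigma^2$, call a colouring of a grid *valid* if horizontal neighbours lie in $H$ and vertical neighbours lie in $V$.

**Lemma 6.** *From a Wang tile set $\mathcal T$ one can compute $\Sigma,H,V$, an integer $M$, and a finite table of rational probability distributions, with the following properties.*

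*(a) If arbitrarily large squares have valid colourings, then $\mathcal T$ tiles the plane.*

*(b) If $\mathcal T$ tiles the plane, then there is a random valid colouring $\Theta$ of $\mathbb Z^2$ whose joint law on any 24 cells is given by the table. The entry depends only on the coordinates of the cells modulo $M$ and on their differences truncated to $[-2M,2M]$.*

The proof is given in Appendix B.

### 4.3 The target resource

If $P$ is not positive, fix a pair $((x,x'),g)$ from Lemma 5 and use copies of $P$ in the protocol below. If $P$ is positive, use copies of $U$ instead, with $(x,x')=(0,1)$ and $g$ the identity. In either case, fix a value $\star$ that $g$ takes with probability $p\in(0,1)$.

Suppose first that $\mathcal T$ tiles the plane, and let Bob draw $\Theta$. Take three infinite blocks of copies. In world $0$, Alice feeds $x$ to every copy. In world $j\in\{1,2,3\}$, she feeds $x'$ to block $j$ and $x$ to the other blocks.

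Bob applies $g$ to each output, obtaining sequences $g_j(1),g_j(2),\dots$ for $j=1,2,3$. Let $\ell_j$ be the position of the first $\star$ in sequence $j$. For all $i\ne j$, he reports

$$a_j=g_j(1),\qquad c_{ij}=g_j(\ell_i),\qquad n_{ij}=g_j(\ell_i+1),\qquad \theta_{ij}=\Theta(\ell_i,\ell_j),$$

together with the sign $w_{ij}\in\{-,0,+\}$ of $\ell_j-\ell_i$. Let $B_0,\dots,B_3$ be his reports in the four worlds, and let $Q_{\mathcal T}$ be their joint law.

Truncating the blocks changes this law by an arbitrarily small amount. Hence $P\rightsquigarrow Q_{\mathcal T}$, where in the positive case we also use Proposition 2.

The resource $Q_{\mathcal T}$ is rational and computable from $\mathcal T$. Indeed, the four worlds involve six sequences and at most 24 cells of $\Theta$. A finite automaton reading the six sequences can record the entries $a,c,n,w$. It can also record the six positions of the first $\star$ modulo $M$, and their truncated differences. The law of this record is the absorption law of a finite rational Markov chain, and the table supplies the conditional law of the entries $\theta$.

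We use this same computation to define $Q_{\mathcal T}$ for every $\mathcal T$, whether or not it tiles the plane.

Write $i\prec j$ if $w_{ij}=+$ and $n_{ij}=\star$. In the protocol this means that $\ell_j=\ell_i+1$. The protocol obeys the following rules whenever $\{i,j,k\}=\{1,2,3\}$. Rules (R1)–(R3) concern the report $B_0$.

- **(R0)** An entry that does not have $k$ as a subscript is the same in $B_0$ and $B_k$.
- **(R1)** If $a_i=\star$, then $c_{ij}=a_j$. Moreover $w_{ij}=0$ if $a_j=\star$, and $w_{ij}=+$ otherwise.
- **(R2)** If $w_{ki}=0$, then $n_{ij}=n_{kj}$, $\theta_{ij}=\theta_{kj}$ and $\theta_{ji}=\theta_{jk}$.
- **(R3)** If $k\prec i$, then $c_{ij}=n_{kj}$, $(\theta_{kj},\theta_{ij})\in H$ and $(\theta_{jk},\theta_{ji})\in V$. Moreover $w_{ij}=-$ if $w_{kj}\ne+$, $w_{ij}=0$ if $k\prec j$, and $w_{ij}=+$ otherwise.

If $Q_{\mathcal T}$ violates a rule with positive probability, we know that $\mathcal T$ does not tile the plane. We may therefore assume that it obeys them.

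The law of the entries $a,c,n,w$ does not depend on $\mathcal T$. It has the following properties.

- **(S1)** Suppose $P$ is positive. Put $\phi_j=2\cdot\mathbf 1[a_j=\star]-1$ and $\phi_{ij}=\mathbf 1[w_{ij}=+]\,(2\cdot\mathbf 1[n_{ij}=\star]-1)$. Each of these satisfies $\mathbb E[\phi(B_0)\phi(B_j)]=0$.
- **(S2)** Suppose $P$ is not positive. In worlds $(0,j)$, each of $a_j,c_{ij},n_{ij}$ has law $\omega$. Conditioned on $w_{ki}\ne-$, the pair $(c_{kj},n_{ij})$ has law $\omega\otimes\omega$.

For (S1), note that given the other blocks, the two values are independent and have mean zero. For the last part of (S2), note that $\ell_k\le\ell_i$, so the two entries come from different copies.

### 4.4 From a conversion to a tiling

Suppose that $P\rightsquigarrow Q_{\mathcal T}$, and fix a sequence of protocols whose errors tend to zero. Limits and $o(1)$ terms refer to this sequence. We must show that $\mathcal T$ tiles the plane.

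**Step 1: simplifying the protocols.** Given the shared randomness, let $\Delta_k$ be the set of copies that Alice feeds differently in worlds $0$ and $k$. A copy in none of these sets has the same output in all worlds, so we absorb it into the shared randomness. Let $\Omega_j$ be the set of copies that belong to $\Delta_j$ and to neither of the other two sets.

A *$j$-context* is a value of the shared randomness and of the outputs outside $\Delta_j$. In worlds $(0,j)$, fixing a $j$-context turns each entry of the report into a pair strategy on $\Delta_j$.

Consider an entry that does not have $k$ as a subscript. By (R0) and Eq. (3), the indicator of each of its values is $o(1)$-close in $L^2$ to its average over the outputs in $\Delta_k$. These averaging operators commute. We may therefore replace each entry by its most likely value given the shared randomness and the outputs outside all such $\Delta_k$. Bob's string has the same law in every world, so this changes the joint law of the reports by $o(1)$.

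After this change, $a_j$ depends only on the outputs in $\Omega_j$. An entry with subscripts $i,j$ does not depend on the outputs in $\Delta_k$.

Rules (R1)–(R3) still hold with probability $1-o(1)$. Combining (S1) with Eq. (4), and (S2) with Lemma 5, we obtain the following.

- **(C1)** If $P$ is positive, the conditional means of $\phi_j$ and $\phi_{ij}$ given the $j$-context tend to zero in $L^2$.
- **(C2)** If $P$ is not positive, then outside a set of $j$-contexts of probability $o(1)$, each of $a_j,c_{ij},n_{ij}$ is within $o(1)$ of a token. If moreover $w_{ki}\ne-$, the tokens nearest to $c_{kj}$ and $n_{ij}$ are independent.

All of this amounts to saying that finitely many nonnegative quantities have expectation $o(1)$. We can therefore fix the shared randomness in each protocol and retain these properties. From now on, probabilities refer to the output string in world $0$.

**Step 2: the ladder.** We claim that for every fixed $t$ there are functions $\xi_j^1,\dots,\xi_j^t$ of the outputs in $\Omega_j$, for $j=1,2,3$, with the properties below. Here $A_j^s$ is the event that $s$ is the first index with $\xi_j^s=\star$, and $s\le t$.

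1. $\Pr(A_j^s)\to p(1-p)^{s-1}$. If $P$ is not positive, then $\xi_j^1,\dots,\xi_j^t$ are eventually independent tokens.
2. On $A_i^s$, up to probability $o(1)$, we have $c_{ij}=\xi_j^s$. Also $w_{ij}$ is $-$ on $\bigcup_{r<s}A_j^r$, is $0$ on $A_j^s$, and is $+$ elsewhere.
3. If $s<t$, then on $A_i^s$, up to probability $o(1)$, we have $n_{ij}=\xi_j^{s+1}$.

For $t=1$, take $\xi_j^1=a_j$ if $P$ is positive, and take the nearest token otherwise. The claim follows from (C1), (C2) and (R1).

Assume the claim for $t$. On $A_i^t\cap A_k^t$, rule (R2) gives $n_{ij}=n_{kj}$ up to probability $o(1)$. Conditioned on this event and on the outputs in $\Omega_j$, these two entries depend on disjoint sets of copies, so they are independent.

The probability that two independent variables agree is at most the largest atom of either. Let $\xi_j^{t+1}$ be the conditionally most likely value of $n_{ij}$. Then, up to probability $o(1)$, it equals $n_{ij}$ on $A_i^t$ and $n_{kj}$ on $A_k^t$. This gives property 3.

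If $P$ is positive, integrate (C1) over $A_i^t$, which is determined by the $j$-context. The result is

$$2\Pr(A_j^{t+1})-\Pr[\xi_j^1,\dots,\xi_j^t\ne\star]\to0.$$

This is property 1 with $p=1/2$.

If $P$ is not positive, apply (C2) to the $j$-contexts in $A_i^t$. It shows that $\xi_j^{t+1}$ is within $o(1)$ of a token. That token must read a copy in $\Omega_j$, since it is nonconstant and would otherwise be independent of $\xi_j^{t+1}$. We replace $\xi_j^{t+1}$ by it.

Distinct tokens are a distance bounded away from zero apart. Hence, for $s\le t$ and most $j$-contexts in $A_k^s\cap A_i^t$, the tokens nearest to $c_{kj}$ and $n_{ij}$ are $\xi_j^s$ and $\xi_j^{t+1}$, and $w_{ki}\ne-$. By (C2) these two tokens are independent. Lemma 5(iii) now gives property 1.

Finally, on $A_k^t\cap A_i^{t+1}$ we have $k\prec i$ up to probability $o(1)$. On this event, (R3) gives the values of $c_{ij}$ and $w_{ij}$ required by property 2. The event that $A_i^{t+1}$ occurs and these values are wrong does not involve $\Delta_k$, so it is independent of $A_k^t$. Since $\Pr(A_k^t)$ is bounded below, that event has probability $o(1)$. The induction is complete.

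**Step 3: reading off a colouring.** Fix $L$ and apply Step 2 with $t=L+1$. For each $j$ and each $s\le L$, independently draw a value $u_j^s$ of the outputs in $\Omega_j$, conditioned on $A_j^s$. Also draw one value of all the remaining outputs.

Each triple $(u_1^r,u_2^s,u_3^q)$, together with that value, is an output string conditioned on an event whose probability is bounded below. By a union bound, sufficiently far along the sequence there is a draw for which all $L^3$ strings satisfy (R1)–(R3) and properties 2 and 3.

Write $\theta_{ij}(r,s)$ for the value of $\theta_{ij}$ on $(u_i^r,u_j^s)$. Rule (R3) gives $(\theta_{12}(r,s),\theta_{32}(r+1,s))\in H$, and (R2) gives $\theta_{32}(r+1,s)=\theta_{12}(r+1,s)$. In the same way, $(\theta_{12}(r,s),\theta_{13}(r,s+1))\in V$ and $\theta_{13}(r,s+1)=\theta_{12}(r,s+1)$.

Thus $\theta_{12}$ is a valid colouring of an $L\times L$ square. As $L$ was arbitrary, $\mathcal T$ tiles the plane by Lemma 6(a). This proves Theorem 3. ∎

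## 5 Exact conversions and rates at fixed cardinalities

In Theorem 3 the output set grows with the instance, and only approximate conversions are considered. For the source $U$, both restrictions can be removed.

**Theorem 7.** *There is a finite set $Y'$ with the following property. No algorithm that halts on all rational resources $Q$ of type $\{1,2,3\}\to Y'$ accepts whenever $U^{\otimes n}\to Q$ for some $n$ and rejects whenever $U\not\rightsquigarrow Q$. Hence, for $P=U$ and targets of this one type, each of the three conditions in Eq. (1) is undecidable.*

For approximate conversions, three inputs is the minimum. With two inputs, the argument of Sec. 1.1 shows that $U\rightsquigarrow Q$ only if $Q$ is a mixture of laws $\nu\otimes\nu$. Conversely, Bob can approximately sample any $\nu$ from fair bits. This condition is decidable by Carathéodory's theorem and the decidability of real algebra.

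### 5.1 Protocols with three inputs

A *model* consists of finite probability spaces $Z_1,Z_2,Z_3$ and a map $D:Z_1\times Z_2\times Z_3\to Y'$. Draw $z_i,z_i'\in Z_i$, all independently, and let $Q_D$ be the law of

$$B_1=D(z_1',z_2,z_3),\qquad B_2=D(z_1,z_2',z_3),\qquad B_3=D(z_1,z_2,z_3').$$

Each copy of $U$ is either fed the same bit in all three worlds, or singles out one world, which then sees an independent output. So every resource with three inputs obtainable from copies of $U$ is a mixture of resources $Q_D$. Conversely, if all probabilities in a model are dyadic, then $Q_D$ is obtainable exactly.

### 5.2 Testing a computation

Fix a deterministic counter machine with $d$ counters. A transition $\tau=(q,q',\delta,J)$ is enabled at a configuration $(q,c)$ if $c_r=0$ for all $r\in J$ and $c+\delta\ge0$. It leads to $(q',c+\delta)$. Here $\delta$ changes at most one counter, by one.

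On input $e$ the machine starts at $C_0=(q_0,(e,0,\dots,0))$. It *accepts* if it reaches a final accepting state, and *rejects* if it gets stuck elsewhere. Counter machines are universal [4], so we can choose the machine so that no algorithm separates its accepted inputs from its rejected inputs.

Let $I$ be the set of pairs $(q,r)$ with $q$ a state and $0\le r\le d$. Represent $C=(q,c)$ by the vector $\mathbf v(C)\in\mathbb R^I$ that has entries $1,c_1,\dots,c_d$ at $(q,0),\dots,(q,d)$ and zeros elsewhere.

A *label* is a transition or one of start, accept and blank. To each label $\tau$ we assign a linear space $V_\tau$ of triples $(m,m',\sigma)\in\mathbb R^I\times\mathbb R^I\times\mathbb R$.

- For a transition $(q,q',\delta,J)$, the vector $m$ is supported on state $q$ and $m'$ on state $q'$. Moreover $m_{q,r}=0$ for $r\in J$, and
$$\sigma=m'_{q',0}=\tfrac12m_{q,0},\qquad m'_{q',r}=\tfrac12(m_{q,r}+\delta_rm_{q,0})\quad(r\ge1).$$
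- For start, $m=0$ and $m'=\sigma\,\mathbf v(C_0)$. Only this space depends on $e$.
- For accept, $m$ is supported on the accepting state, $m'=0$ and $\sigma=0$.
- For blank, the triple is zero.

An element of $Y'$ consists of two records, indexed by $i=1,2$. Record $i$ holds a label $\mathrm{lab}_i$, two values $\mathrm{now}_i,\mathrm{next}_i\in I\cup\{\bot\}$, and a bit $\mathrm{arr}_i$.

Let $\mathbf p_i\in\mathbb R^I\times\mathbb R^I\times\mathbb R$ consist of the indicator vectors of $\mathrm{now}_i$ and $\mathrm{next}_i$, followed by $\mathrm{arr}_i$. Let $\phi_i$ be the component of $\mathbf p_i$ orthogonal to $V_{\mathrm{lab}_i}$. Summing over $(i,j)=(1,2)$ and $(2,1)$, define

$$\begin{aligned}L_e(Q)=\sum_{(i,j)}\Big(&\Pr[\mathrm{lab}_i(B_j)\ne\mathrm{lab}_i(B_3)]+\mathbb E\langle\phi_i(B_j),\phi_i(B_3)\rangle\\&+\Pr[\mathrm{arr}_i(B_3)=1,\ \mathrm{next}_i(B_j)\ne\mathrm{now}_j(B_i)]\Big).\end{aligned}$$

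Also put $S(Q)=\Pr[\mathrm{lab}_1(B_3)=\text{start},\ \mathrm{arr}_1(B_3)=1]$. Both functionals are linear, with computable rational coefficients.

**Lemma 8.** *If $U\rightsquigarrow Q$, $L_e(Q)=0$ and $S(Q)>0$, then the machine does not reject $e$.*

*Proof.* In a model, define the *profile* of a point $u\in Z_i$, for $i=1,2$, by

$$(m(u),m'(u),\sigma(u))=\mathbb E[\mathbf p_i(B_3)\mid z_i=u].$$

Let $\epsilon(u)$ be the summand $(i,j)$ of $L_e$, conditioned on $z_i=u$. Under this conditioning, $B_j$ and $B_3$ are independent and identically distributed. So all three terms are nonnegative, and the middle one is the squared norm of the conditional mean of $\phi_i$.

Suppose that $\epsilon(u)\to0$ along a sequence of models and points. Along a subsequence, the label then becomes a deterministic $\tau$ and the profile converges to a nonnegative element of $V_\tau$.

Next, put $a(u,v)=\Pr[\mathrm{arr}_i(B_3)=1\mid z_i=u,z_j=v]$, so that $\mathbb E_v\,a(u,v)=\sigma(u)$. Given $u$ and $v$, the report $B_3$ is independent of $(B_1,B_2)$. Also $\mathrm{next}_i(B_j)$ and $\mathrm{now}_j(B_i)$ have laws $m'(u)$ and $m(v)$ on $I$. Hence

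$$\mathbb E_v\big[a(u,v)\,(\|m(v)-m'(u)\|_\infty+\epsilon(v))\big]\le\epsilon(u)+L_e(Q_D).\tag{5}$$

Now $Q$ is a limit of mixtures of resources $Q_D$. By Markov's inequality, there are models and points $u\in Z_1$ with $L_e(Q_D)+\epsilon(u)\to0$, at which the event defining $S$ has conditional probability at least $S(Q)/2$. Their limiting label is start. So, along a subsequence,

$$\epsilon(u)\to0,\qquad\sigma(u)\to\sigma>0,\qquad m'(u)\to\sigma\,\mathbf v(C)\tag{6}$$

holds with $C=C_0$.

Whenever Eq. (6) holds, Eq. (5) provides points $v$ with $\epsilon(v)\to0$ and $m(v)\to\sigma\,\mathbf v(C)$. Their limiting profile is a nonnegative element of some $V_\tau$. If $C$ is not accepting, this forces $\tau$ to be a transition enabled at $C$. The points $v$ then satisfy Eq. (6) for the next configuration, with $\sigma/2$ in place of $\sigma$. By induction, the machine never gets stuck without accepting. ∎

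### 5.3 Models built from accepting runs

Let $C_0,\dots,C_N$ be the run on an accepted input $e$, and put $\mu_t=2^{-e-2-t}$. Give each of $Z_1$ and $Z_2$ points $t=0,\dots,N$ of mass $\mu_t$. Point $t$ is labelled by the transition used at $C_t$, and point $N$ by accept. Give $Z_3$ points $(t,\iota)$, for $\iota\in I$, of mass $\mu_t\mathbf v(C_t)_\iota$.

A *marked* run has one further point $-1\in Z_1$, of mass $\mu_0$ and labelled start. In each space the total mass is at most one.

For $\{i,j\}=\{1,2\}$ and $z_i=t$, record $i$ of $D(z_1,z_2,z_3)$ holds the label of $t$ and the following values:

- $\mathrm{now}_i=\iota$ if $z_3=(t,\iota)$;
- $\mathrm{next}_i=\iota$ if $z_3=(t+1,\iota)$;
- $\mathrm{arr}_i=1$ if $z_j=t+1$.

In all other cases these fields are $\bot,\bot,0$.

We combine runs by taking their disjoint union, after rescaling their masses by factors that sum to at most one. The three conditions above then apply only to points of the same run. The remaining mass goes to blank points.

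Suppose that exactly one of the runs is marked, and that its input is $e$. Then every profile lies in the space of its label, and $L_e(Q_D)=0$ and $S(Q_D)>0$.

### 5.4 Choosing the target without running the machine

*Proof of Theorem 7.* The idea is to add unmarked runs that compensate for the unknown statistics of the marked one.

In these models, the reports are Boolean functions of atomic statements about the six variables $z_i,z_i'$. An atomic statement says that a point has a given non-blank label, or that two points satisfy one of the three conditions above.

By inclusion–exclusion, every entry of $Q_D$ is an integer combination of probabilities of conjunctions of atomic statements. Each conjunction factorizes over its connected components. Therefore

$$Q_D=\Psi(s),$$

where $\Psi$ is a fixed integer polynomial map and $s=(s_H)$ lists the probabilities of the finitely many nonempty connected conjunctions $H$.

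The vector $s$ is additive over runs. Rescaling a run by $\lambda$ replaces its contribution $s$ by $\lambda*s=(\lambda^{k_H}s_H)$, where $k_H\in\{1,\dots,6\}$ counts the variables of $H$.

Let $s^e$ be the contribution of the unmarked run on an accepted input $e$. Its entries lie in $[0,1]$. The marked run contributes $s^e+b^e$, where $b^e$ accounts for the assignments that use the point $-1$. By connectedness, $b^e$ depends only on the first five steps of the run. It can therefore be computed for every $e$ that is not rejected within those steps.

Let $W$ be the span of all $\lambda*s^e$, with $e$ accepted and $\lambda>0$, and let $k=\dim W$. The space $W$ is spanned by the homogeneous parts of the $s^e$, which are rational. It is also spanned by the derivatives $\frac{d}{d\lambda}(\lambda*s^e)$ with $0<\lambda<1/(2k)$. Choose a basis of such derivatives, with inputs $e_1,\dots,e_k$.

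By the inverse function theorem, the map

$$(\lambda_1,\dots,\lambda_k)\mapsto\textstyle\sum_j\lambda_j*s^{e_j}$$

takes an open subset of $(0,1/(2k))^k$ homeomorphically onto an open set $\mathcal O\subseteq W$. Fix a closed rational parallelepiped $K\subset\mathcal O$ of dimension $k$. Fix a dyadic $\eta\in(0,1/2]$ so small that $K-\eta*s^e\subset\mathcal O$ for every accepted $e$. These data are finite and do not depend on $e$.

Define

$$Q_e=\text{the average of }\Psi(s+\eta*b^e)\text{ over }s\in K.$$

This is a computable rational vector. If it is undefined, is not a probability distribution, or fails $L_e(Q_e)=0<S(Q_e)$, replace it by a fixed signalling resource. By Lemma 8, $U\not\rightsquigarrow Q_e$ for every rejected $e$.

Now let $e$ be accepted. For a dense set of $s\in K$ we have $s-\eta*s^e=\sum_j\lambda_j*s^{e_j}$ with dyadic $\lambda_j$. Combine the unmarked runs on the $e_j$ at scales $\lambda_j$ with the marked run on $e$ at scale $\eta$. The result is a dyadic model with $Q_D=\Psi(s+\eta*b^e)$.

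The average over $K$ lies in the convex hull of these $Q_D$. Otherwise some linear functional would be at least its average value on a dense subset of $K$, and strictly larger somewhere, which continuity forbids.

So the average passes the checks above, and $Q_e$ is a finite mixture of exactly obtainable resources. An algorithm as in the theorem would therefore separate the accepted inputs from the rejected ones. ∎

## 6 Discussion

### 6.1 Rates, monotones and infinite cardinalities

Stochastic maps of positive capacity are interconverted, with shared randomness, at the ratio of their capacities [5]. For known nonconstant functions, Proposition 1 of Ref. [1] gives the ratio of the logarithms of their image sizes. In $\mathbf{RTKnowCaus}$, by Theorem 7, one cannot even decide whether a rate is zero. Nor is there a computable bound on the number of copies that an exact conversion needs, since such a bound would reduce the problem to a linear program.

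The same theorem limits what monotones can do. Already for one finite type of target, the condition $U\rightsquigarrow Q$ is not equivalent to finitely many inequalities $M_i(U)\ge M_i(Q)$ that are decidable for rational $Q$. This excludes formulas like the piecewise rational monotones that solve the single-copy binary case.

For infinite cardinalities the obstruction appears in a single copy. Let $U_\infty$ have a binary input and independent potential outcomes uniform on $[0,1]$, and allow measurable post-processings. The single resource $U_\infty^{\otimes3}$ realizes every model. Conversely, anything made from copies of $U_\infty$ can be approximated from copies of $U$, by truncating binary expansions. So it is undecidable whether $U_\infty^{\otimes3}\to Q$. Moreover, no algorithm distinguishes $R(U_\infty\to Q)\ge1/3$ from $R(U_\infty\to Q)=0$.

### 6.2 Fixed tolerance and feedback

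Our results for finite sources concern conversion to arbitrary accuracy. A fixed tolerance can make the problem easy. By applying random functions to three blocks of $n$ bits, Bob simulates any model from $U^{\otimes3n}$ with error at most $3\cdot2^{-n}$. So the distance from a target with three inputs to the set generated by $U$ can be approximated by linear programs.

Parallel use of the copies is also essential.

**Proposition 9.** *If Bob may send messages back to Alice between uses, then every nonfree resource approximates every non-signalling resource $Q$ arbitrarily well.*

*Proof.* We may take $Q$ rational. Its potential outcomes are then equidistributed functions on a finite uniform probability space $\Xi$. So they can be written as $h(\sigma_a\xi)$, with one function $h$ and permutations $\sigma_a$ of $\Xi$.

Bob holds a permutation $\pi$, initially the identity, and sends it to Alice in each round. By Proposition 2 they can simulate a fresh uniformly random function $F$ on the set of permutations. On input $a$, Alice feeds it $k=\sigma_a^{-1}\pi$, and Bob replaces $\pi$ by $\pi F(k)$.

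In every world, $k$ then evolves by the same random map $k\mapsto kF(k)$. As in Ref. [6], the worlds coalesce with probability tending to one, on a common value $k$ that is asymptotically uniform. For a fixed $\xi_0\in\Xi$, Bob outputs $h(\pi\xi_0)=h(\sigma_ak\xi_0)$. ∎

### 6.3 Connection with other undecidability results

Undecidability is known for resource theories whose free operations are generated by a given set of quantum channels [7], for consistency of generalized probabilistic theories [8], and for network coding [9]. In those problems the operations or the network are part of the instance. Here the free operations and the source are fixed, and there is one sender and one receiver.

The closest statement is that of Fu, Miller and Slofstra [10], who proved that membership in the set of quantum correlations is undecidable at a fixed size. Theorem 7 is a classical counterpart. The closest classical task is non-interactive simulation of a bipartite distribution, which is decidable with a gap [11, 12]. That task has no encoder, and its two outputs are processed by different functions.

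Several ingredients have precedents.

- Encoding a grid with three variables goes back to Kahr, Moore and Wang [13].
- Forcing structure through vanishing sums of squares is standard for graph limits [14, 15].
- Step 2 of Appendix A is a qualitative relative of the Friedgut–Kalai–Naor theorem [16, 17].
- Appendix B adapts randomized tableaux and secret-shared circuits from cryptography [18, 19]. Broadbent and Grilo [20] used locally simulatable encodings for a similar purpose, to make the marginals of an unknown witness computable.

To our knowledge, Lemma 5, which allows every noisy source to be treated, is new.

## 7 Conclusions

We have studied what unlimited parallel copies of a distribution over functions can produce. Among nonfree, noisy, rational resources of any finite cardinalities there are two possibilities. A resource that signals generates everything, and a resource that does not signal generates an undecidable set. For this class of sources, the difficulty lies entirely in the influence that Shannon theory does not see.

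We have not classified the resources beyond the binary case that violate (N1) or (N2). It also remains open whether the stronger conclusions of Theorem 7 hold for every source covered by Theorem 3.

## Appendix A: Proof of Lemma 5

**Step 1: a quadratic test that favours single copies.** For real square matrices, write $N\lhd C$ if

$$\begin{pmatrix}C&N\\N^{\mathsf T}&C\end{pmatrix}\succeq0.$$

This relation is preserved by sums, tensor products, congruences and increasing $C$. Also $E\lhd E$ whenever $E\succeq0$. For $r\ge0$, define

$$\mathcal C_r=\{(E+C,\,E+N):\ E,C\succeq0,\ N\lhd rC\}.$$

In each matrix size this is a closed convex cone. The family increases with $r$ and is preserved by congruences.

Every pair $(I,T_\tau)$ lies in $\mathcal C_\kappa$, by taking $E=0$. Let $r$ be the least value for which all of them lie in $\mathcal C_r$; it exists by compactness. Since $P$ is not positive, $0<r\le\kappa$.

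Suppose that $(I,T)$ and $(I,T')$ lie in $\mathcal C_r$, with decompositions $(E,C,N)$ and $(E',C',N')$, and that $\|T\|,\|T'\|\le\kappa$. For a unit vector $u$,

$$1-\kappa\le u^{\mathsf T}(C-N)u\le2u^{\mathsf T}Cu.$$

So $C,C'\succeq cI$ with $c=(1-\kappa)/2$. Put $C''=I-E\otimes E'$, which satisfies $0\preceq C''\preceq I$. Then

$$\begin{aligned}T\otimes T'-E\otimes E'&\ \lhd\ r(E\otimes C'+C\otimes E')+r^2\,C\otimes C'\\&=rC''-r(1-r)\,C\otimes C'\ \preceq\ r'C'',\end{aligned}$$

where $r'=r(1-(1-r)c^2)<r$. By induction, $(I,T_S)\in\mathcal C_{r'}$ whenever $|S|\ge2$. The same holds trivially for $S=\emptyset$.

Let $d$ be the length of $\chi$. For an $\mathbb R^d$-valued pair strategy $h$, let $\mathcal M(h)$ be the pair of matrices in Eq. (2). Then $\mathcal M(h)=\sum_S\mathcal M(h_S)$, and $\mathcal M(h_S)\in\mathcal C_{r'}$ whenever $|S|\ne1$.

Some $(I,T_\tau)$ lies outside $\mathcal C_{r'}$. So there is a linear functional $\Lambda$ that is nonnegative on $\mathcal C_{r'}$ and negative at that pair. Let $-\lambda<0$ be the minimum of $\Lambda(\mathcal M(f))$ over all $\tau$ and all mean-zero $f:Y\to\mathbb R^d$ with $\|f\|_2=1$. Define

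$$q(h)=\Lambda(\mathcal M(h))+\lambda\|h\|_2^2.$$

This quadratic form is linear in the law of $h$ and additive over the components $h_S$. It satisfies $q(h_S)\ge\lambda\|h_S\|_2^2$ whenever $|S|\ne1$.

On the mean-zero functions of one copy fed by $\tau$, the form $q$ is positive semidefinite. Call its null space $\mathcal N_\tau$. These spaces are not all zero. As there are finitely many $\tau$, there is a constant $c'>0$, independent of the list, with

$$q(h)\ge c'\operatorname{dist}_{L^2}\Big(h,\ \bigoplus_t\mathcal N_{\tau_t}\Big)^2.\tag{7}$$

**Step 2: forcing a single copy.** Among the nonzero members of the spaces $\mathcal N_\tau$, choose one whose range $R$ has the fewest elements. A *probe* is a function $f(z_t)$ with $f\in\mathcal N_{\tau_t}$ and with values in $R$. If $0\in R$, the zero function also counts as a probe. Each copy carries finitely many probes.

We claim that if $R$-valued pair strategies $h$ satisfy $q(h)\to0$, then their distance to the nearest probe tends to zero. It suffices to prove this along a subsequence. By Eq. (7), $h=\sum_tf_t(z_t)+o(1)$ in $L^2$, with $f_t\in\mathcal N_{\tau_t}$.

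Suppose that $\max_t\|f_t\|\to0$. By the central limit theorem, a limiting law of $h$ is a centred Gaussian. It is supported on the finite set $R$, so it is the point mass at zero. Then $h$ approaches the zero probe.

Otherwise, along a subsequence, one term $f_t$ converges to a nonzero $f$ in a fixed $\mathcal N_\tau$. The sum of the other terms is independent of it, has mean zero, and is bounded in $L^2$. Along a further subsequence it converges in law to a mean-zero vector $Z$, and

$$\operatorname{range}(f)+\operatorname{supp}Z\subseteq R.$$

The range of $f$ has at least $|R|$ elements, and different translates of a finite set are different. So $Z$ is constant, and hence zero. Thus $f(z_t)$ is a probe and $h$ approaches it. This proves the claim.

**Step 3: choosing the tokens.** The tuples of probes of a given length have finitely many possible laws. Call a tuple *extremal* if its law is a vertex of their convex hull. Call it *indecomposable* if it cannot be split into two nonempty independent subtuples.

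Consider the extremal, indecomposable tuples of distinct nonzero probes. Such tuples of length one exist. An indecomposable tuple reads a single copy, so their lengths are bounded. Choose a longest one, of length $k$ and law $\omega$. Put $G=R^k$, and define the tokens to be the $k$-tuples of probes with law $\omega$. Indecomposability is a property of the law, so every token reads a single copy.

To prove (i), note that if the average law tends to $\omega$, then the expectation of $q$ tends to zero on each of the $k$ entries. By Step 2, the strategies are close in expectation to tuples of probes. The laws of these tuples lie in a finite set, and their average tends to the vertex $\omega$. So with probability tending to one they equal $\omega$.

For (ii) and (iii), first consider an extremal tuple $(g,f_1,\dots,f_l)$ in which $g$ is a token. We show that the $f_i$ that are not entries of $g$ are jointly independent of $g$.

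Delete zero probes and repetitions, which preserves extremality. Take a smallest subtuple $g^+$ that contains $g$ and is independent of its complement. It is indecomposable, because $g$ would lie on one side of any splitting. It is extremal, because a decomposition of its law, tensored with the law of the complement, would decompose the whole law. By the maximality of $k$, we have $g^+=g$, as required.

Let $\pi=\Pr[g(z)=g(z')]$. This number is determined by $\omega$, and it is positive by (N2). Define the linear functional

$$\Gamma=\sum_{i=1}^l\Big(\Pr[g(z)=g(z'),\ f_i(z)=f_i(z')]-\pi\Pr[f_i(z)=f_i(z')]\Big).$$

A summand vanishes if $f_i$ is independent of $g$. If $f_i$ is an entry of $g$, the summand equals $\pi\Pr[f_i(z)\ne f_i(z')]$, which is positive by Eq. (3).

The law of any tuple $(g,f_1,\dots,f_l)$ with $g$ a token is a mixture of extremal laws. In each of them the first $k$ entries form a token, because $\omega$ is a vertex. Hence $\Gamma\ge0$. If $\Gamma=0$, then each of these extremal laws is the product of $\omega$ with some other law, and so is their mixture. Thus $\Gamma=0$ exactly when $g$ is independent of $(f_1,\dots,f_l)$.

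On pairs of tokens, $\Gamma$ therefore takes finitely many nonnegative values and vanishes exactly on independent pairs. This proves (ii). If a token is independent of each of several others, take the $f_i$ to be all of their entries. Then $\Gamma=0$, so it is independent of them jointly. Induction gives (iii). ∎

## Appendix B: Proof of Lemma 6

**A system of equations.** Identify the tiles with elements of a finite field $K$. Let $K'=K\oplus\vartheta K$ be its quadratic extension.

A *test* at a site $v\in\mathbb Z^2$ consists of a direction $d\in\{(1,0),(0,1)\}$ and a pair $(a,a')\in K^2$ that is not a pair of tiles matching in direction $d$. A labelling $x:\mathbb Z^2\to K$ passes the test if

$$\zeta=(x_v-a)+\vartheta(x_{v+d}-a')\ne0.$$

It passes all tests exactly when it is a tiling.

Put $m=241$. The index $i$ below ranges over $\mathbb Z_m$. Each site $v$ has *shares* $x_{v,i}\in K$, which represent the label $x_v=\sum_ix_{v,i}$, and variables $x^d_{v,i}\in K$. For each test it also has variables $y_{j,i}\in K'$ for $0\le j\le m$, and $s_j\in K'\setminus\{0\}$ and $r_{j,i}\in K'$ for $1\le j\le m$. The equations at $v$ are

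$$\begin{aligned}x^d_{v,i}&=x_{v+d,i},\\ y_{0,i}&=x_{v,i}+\vartheta x^d_{v,i}-\mathbf 1[i=0]\,(a+\vartheta a'),\\ y_{j,i}&=s_jy_{j-1,i}+r_{j,i}-r_{j,i-1}\qquad(1\le j\le m),\\ y_{m,i}&=\mathbf 1[i=0].\end{aligned}$$

Each equation involves at most five variables. Summing over $i$ gives $s_1\cdots s_m\,\zeta=1$, so the labelling in any solution passes the test.

Conversely, suppose that $\zeta\ne0$. Then $s_1,\dots,s_{m-1}$ can be chosen freely. Each row $y_{j,\cdot}$ with $0<j<m$ is free apart from its sum, and each row $r_{j,\cdot}$ then has one free entry. So the number of solutions for the test is positive and does not depend on the shares.

Given a tiling, choose the shares of each label uniformly at random. Then choose a uniformly random solution for each test. All of these choices are made independently.

**Privacy.** Observe at most 240 variables. Let $S$ be the set of their sites, and let $S^+$ consist of $S$ and its right and upper neighbours. The variables at $S$, together with the shares at $S^+$, are uniformly distributed over the solutions of the equations at $S$ that have the prescribed labels on $S^+$.

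There is an index $i^*$ such that no variable $x_{v,i^*}$, $x^d_{v,i^*}$ or $y_{j,i^*}$ is observed. There is also an index $j^*\in\{1,\dots,m\}$ such that no variable $s_{j^*}$ or $r_{j^*,i}$ is observed.

Let $x$ and $\tilde x$ be labellings of $S^+$ that pass the tests at $S$. We transform a solution for $x$ into a solution for $\tilde x$. First add $\tilde x_v-x_v$ to each $x_{v,i^*}$ and to the variables equated with it. Then, for each test, with values $\zeta$ and $\tilde\zeta$ under the two labellings:

1. add $s_1\cdots s_j(\tilde\zeta-\zeta)$ to $y_{j,i^*}$ for $0\le j<j^*$;
2. multiply $s_{j^*}$ by $\zeta/\tilde\zeta$;
3. solve the equations of row $j^*$ for $r_{j^*,\cdot}$, keeping $r_{j^*,0}$ fixed.

The last step has a unique solution, because the second step makes the row sums agree. The transformation is a bijection, and it changes no observed variable.

So the law of the observed variables can be computed by enumeration from any labelling of $S^+$ that passes the tests at $S$. It depends only on the names of the variables and on those differences between their sites that lie in $\{-1,0,1\}^2$. If no such labelling exists, then $\mathcal T$ does not tile the plane, and we enter an arbitrary rational law in the table.

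**Layout.** Number the sets of at most five variable names from $0$ to $M-1$. Each site $v$ becomes an $M\times M$ block. The cell at position $(a,b)$ of the block displays $(a,b)$ and the values at $v$ of the variables in sets $a$ and $b$.

Let $\Sigma$ consist of the displays that violate no equation among the variables shown. The relations $H$ and $V$ impose three requirements:

- positions advance by one modulo $M$ in the appropriate coordinate, and are unchanged in the other;
- neighbours within a block agree on the variables that both display;
- neighbours in different blocks satisfy every equation $x^d_{v,i}=x_{v+d,i}$ whose two sides they display.

In a complete block of a valid colouring, the values of set $a$ are constant along column $a$, and the values of set $b$ are constant along row $b$. They agree where the row and the column cross, so each variable has a single value. Every equation within a block, or between adjacent complete blocks, is checked somewhere, because its variable names form one of the sets.

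Valid colourings of arbitrarily large squares therefore give tilings of arbitrarily large squares. By compactness, $\mathcal T$ tiles the plane. This proves (a).

Given a tiling, the random solution above defines a random valid colouring $\Theta$. Any 24 cells display at most 240 variables. Their coordinates modulo $M$ determine the names of these variables. Together with the truncated differences, they also determine all differences between sites that lie in $\{-1,0,1\}^2$. This proves (b). ∎
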